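# An Error Floor for the Constrained Knowledge Gradient with Fixed Quantiles on an Interval

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimisation is widely used when an objective and its constraints are expensive black boxes. The constrained Knowledge Gradient (cKG) of Ungredda and Branke has a convergence theorem for the exact acquisition function on a finite domain. In practice it is run on continuous domains and computed from a fixed grid of Gaussian quantiles. We show that the theorem cannot be extended to this algorithm. We consider an interval, one exactly observed constraint, a noisy objective and correctly specified squared exponential priors. For every finite symmetric grid containing zero, the algorithm converges to a suboptimal boundary point with positive probability. With an odd number $n_y$ of equal-probability quantiles for the objective, and at most as many for the constraint, the expected opportunity cost at infinite budget is $(\log n_y)^{-1+o(1)}$. Accuracy $\varepsilon$ therefore requires $\exp(\Omega(1/\varepsilon))$ such quantiles.

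## 1 Introduction

In many design problems the best solution lies on the boundary of an unknown feasible region. An optimiser must then locate that boundary accurately and also decide which part of it is best. The cKG acquisition function (Ungredda and Branke, 2021) weighs both tasks by the expected gain in utility from one more sample.

Ungredda and Branke give a fast way to compute cKG and a proof of convergence, but these concern different algorithms. The proof treats the exact expectation on a finite domain. The implementation, described in their Appendix D, solves one inner optimisation for each combination of a few fixed Gaussian quantiles and discards all other designs. We ask how much of the guarantee survives this step.

We work in the simplest continuous instance of their model: one dimension, one exactly observed constraint, a noisy objective and known squared exponential priors. In this setting we obtain three results.

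1. For any fixed symmetric grids containing zero, including the published quantiles $\Phi^{-1}(0.1),\dots,\Phi^{-1}(0.9)$, the algorithm fails to find the optimum with positive probability (Theorem 1).
2. With a large odd number $n_y$ of equal-probability quantiles for the objective, and at most as many for the constraint, the limiting expected opportunity cost is at least a constant times $1/\log n_y$ (Theorem 2).
3. This exponent is sharp. If the largest objective node is $z\ge1$, the limit is at most $z^{-2+o(1)}$, and nested objective grids of unbounded range restore convergence (Theorem 3).

Section 2 discusses earlier work. Sections 3 and 4 define the problem and the algorithm, Section 5 states the results, and Section 6 concludes. The proofs are in Appendix A.

## 2 Literature Review

The Knowledge Gradient (KG) was developed for correlated beliefs by Frazier et al. (2009) and for continuous domains by Scott et al. (2011). Bect et al. (2019) proved that exact KG is consistent for Gaussian processes with continuous paths. We borrow their device of summing the one-step gains.

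The quantile scheme is due to Pearce et al. (2020). Ungredda et al. (2022) instead optimise the discretisation jointly with the next sample. Balandat et al. (2020) prove asymptotic optimality of a sample-average KG when the number of simulated outcomes is unbounded.

For constrained problems, Ungredda and Branke (2021) is the closest work. Lin et al. (2025) extend cKG to separate evaluations of the constraints, and Wang et al. (2025) prove convergence rates for constrained Expected Improvement. We know of no earlier lower bound on the limiting error of a quantile implementation of KG or cKG.

Failures of convergence are known for Expected Improvement. Yarotsky (2013) constructs a smooth objective on which it fails under the squared exponential kernel, and Bull (2011) shows that it can fail when hyperparameters are estimated. The failure studied here has positive probability under the algorithm's own prior, with known hyperparameters.

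## 3 Problem Definition

We maximise $f$ over $\mathbb X=[0,1]$ subject to $c(x)\le0$, and write $F=\{x:c(x)\le 0\}$. Sampling $x$ returns $c(x)$ exactly, together with $f(x)+\epsilon$. The errors are independent $N(0,\sigma_\epsilon^2)$ with $\sigma_\epsilon>0$.

An infeasible design has utility $M=0$. For a continuous function $g$, put $h(g)=\sup_{x\in\mathbb X}g(x)1_F(x)$. The opportunity cost of a recommendation $x_r$ is
$$OC(x_r)=h(f)-f(x_r)1_F(x_r)\ \ge 0 .$$
This agrees with the definition of Ungredda and Branke whenever some feasible design has non-negative value. That is the case on all events used in our lower bounds.

## 4 The Quantile cKG Algorithm

### 4.1 Statistical Model

The functions $f$ and $c$ are independent centred Gaussian processes with squared exponential kernels. Their amplitudes and length-scales are arbitrary. These parameters and $\sigma_\epsilon$ are known to the algorithm.

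After $n$ samples, $f$ has posterior mean $\mu^n$ and covariance $k^n$. The constraint has posterior mean $m^n$, covariance $k_c^n$ and standard deviation $s^n$. The probability of feasibility is $\mathrm{PF}^n=\Phi(-m^n/s^n)$. Here and below, a zero denominator gives the indicator that the mean is non-positive.

### 4.2 Recommended Solution

The recommendation $x_r^n$ maximises the posterior expected utility $\mu^n(x)\mathrm{PF}^n(x)$.

### 4.3 Acquisition Function

For an unsampled candidate $x$, let
$$\tilde\sigma^n(\cdot,x)=\frac{k^n(\cdot,x)}{\sqrt{k^n(x,x)+\sigma_\epsilon^2}},\qquad \tau=\frac{k_c^n(\cdot,x)}{s^n(x)},\qquad r=\sqrt{(s^n)^2-\tau^2}.$$
If the standardised observations at $x$ are $\zeta$ for the objective and $\xi$ for the constraint, the updated quantities are
$$\mu_\zeta=\mu^n+\zeta\tilde\sigma^n(\cdot,x),\qquad m_\xi=m^n+\xi\tau,\qquad P_\xi=\Phi(-m_\xi/r).$$

Fix finite non-empty *grids* $\mathcal Z_y,\mathcal Z_c\subset\mathbb R$, both symmetric about zero, with $0\in\mathcal Z_y$. Their sizes are $n_y$ and $n_c$, and their largest nodes are $z$ and $z_c$. For each $(\zeta,\xi)\in\mathcal Z_y\times\mathcal Z_c$ the algorithm finds a *peak*, that is, a maximiser of $\mu_\zeta P_\xi$. With $X_d$ the set of peaks and $Z\sim N(0,1)$, the acquisition value is
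$$H^n(x)=\frac1{n_c}\sum_{\xi\in\mathcal Z_c}\Big\{\mathbb E_Z\max_{x'\in X_d}\mu_Z(x')P_\xi(x')-\mu^n(x_r^n)P_\xi(x_r^n)\Big\}. \tag{1}$$
This is the computation in Section 4.4 and Appendix D of Ungredda and Branke (2021). The equal-probability grid of size $q$ is
$$Q_q=\{\Phi^{-1}(i/(q+1)):1\le i\le q\}.$$

### 4.4 Overall Algorithm

The algorithm starts from a fixed, non-empty design of distinct points. It then takes $x^{n+1}$ to maximise $H^n$ over unsampled designs, since a repeated design would make the constraint's kernel matrix singular.

Suprema need not be attained, so every maximisation at step $n$ may miss its supremum by at most $\exp(-4^n)$. All choices are measurable and otherwise arbitrary. In particular, ties may be broken at random.

## 5 Results

### 5.1 Failure to Converge

**Theorem 1.** *In the setting of Sections 3 and 4, fix any grids and any $D>0$. With positive probability, the samples and the recommendations converge to a root of $c$ and $\liminf_n OC(x_r^n)\ge D$.*

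The mechanism is as follows. Once the incumbent leads by enough, no node moves a peak to a distant competitor, so (1) places no value on learning about that competitor. Random tie-breaking does not help, because sampling near the boundary remains valuable. We show that the samples then approach the boundary point with square-summable distances. Such samples carry only finite information about the competitor, although the kernel is analytic.

### 5.2 Size of the Error Floor

Write $OC_\infty=\lim_n\mathbb E\,OC(x_r^n)$. The existence of this limit is part of Theorem 3.

**Theorem 2.** *In the same setting, there are constants $\alpha>0$ and $n_*$, depending only on the kernels, $\sigma_\epsilon$ and the initial design, with the following property. Let $\mathcal Z_y=Q_{n_y}$ and $\mathcal Z_c=Q_{n_c}$, where $n_y\ge n_*$ is odd and $n_c\le n_y$. Then*
$$\mathbb P\Big(\liminf_n OC(x_r^n)\ge \frac1z\Big)\ge\frac{\alpha}{z},\qquad\text{and hence}\qquad OC_\infty\ge\frac{\alpha}{z^2}\ge\frac{\alpha}{2\log n_y}.$$

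**Theorem 3.** *In the same setting, $OC_\infty$ exists for all grids. For every $\gamma>0$ there is a constant $C_\gamma$, independent of the grids, such that $OC_\infty\le C_\gamma z^{-2+\gamma}$ whenever $z\ge1$. The bound also holds if $\mathcal Z_y$ varies with $n$, provided it contains $0$ and $\pm z$ for all large $n$.*

For the grids of Theorem 2 we have $z^2\sim2\log n_y$, so
$$OC_\infty=(\log n_y)^{-1+o(1)}.$$
Thus $\exp(\varepsilon^{-1+o(1)})$ equal-probability quantiles are necessary and sufficient for limiting error $\varepsilon$.

Theorem 3 also gives cheap remedies. The three nodes $\{-z,0,z\}$ achieve any prescribed limiting error when $z$ is large enough. Nested objective grids of unbounded range give $\mathbb E\,OC(x_r^n)\to0$.

## 6 Conclusion

The convergence guarantee for cKG does not carry over to its fixed-quantile implementation, even on an interval with one constraint and a correct model. For equal-probability grids, the limiting error is set by the largest objective node, and we have determined its exponent.

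The analysis has several limitations. First, the floor is established only in one dimension with one constraint, and the bounds differ by a factor $z^{o(1)}$. Second, we assume known hyperparameters, exact arithmetic and essentially exact global maximisation. Third, the constants do not indicate how often the failure occurs at practical budgets. Finally, the lower bounds concern fixed grids. They do not cover nodes redrawn at each step, as in the pseudocode of Algorithm 1 of Ungredda and Branke (2021), or jointly optimised discretisations.

## A Theoretical Results

Lemmas 1 and 2 describe the constraint posterior. Lemmas 3 and 4 show that sampling stalls at the boundary, which gives Theorem 1. Lemma 5 compares (1) with KG on a known feasible set and is used for Theorems 2 and 3.

### A.1 Notation and Standard Facts

Let $\|g\|=\max_{j\le2}\sup_{\mathbb X}|g^{(j)}|$. Let $\|\cdot\|_*$ be the $L^2$ Sobolev norm of order three, so that $\|g\|\le C\|g\|_*$.

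Constants $C$, and those implied by $O$ and $\asymp$, may change from line to line. They depend only on the model, the initial design and the parameter $\kappa$ introduced below. They do not depend on $n$ or on the grids. *Round $n$* is the choice of $x^{n+1}$.

Let $\mathcal F_n$ be generated by the first $n$ observations, the algorithm's auxiliary randomness and the whole function $c$. Given $\mathcal F_n$, the objective is Gaussian with mean $\mu^n$ and covariance $k^n$. By martingale convergence this also holds for $n=\infty$, with uniform limits $\mu^\infty$ and $k^\infty$.

Both priors give positive probability to every $\|\cdot\|$-ball. Indeed, their reproducing kernel Hilbert spaces (RKHS) contain all polynomials times a Gaussian (Steinwart et al., 2006).

If $\mathcal H$ is the RKHS of $f$ and $L$ is a bounded linear functional on it, then
$$\operatorname{Var}(Lf\mid\mathcal F_n)=\sup_{g\in\mathcal H}\frac{(Lg)^2}{\|g\|_{\mathcal H}^2+\sigma_\epsilon^{-2}\sum_{i\le n}g(x^i)^2}. \tag{2}$$

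Put $\beta_n=\|\tilde\sigma^n(\cdot,x^{n+1})\|$ and $e_n^2=\mathbb E[\|f-\mu^n\|_*^2\mid\mathcal F_n]$. Then $e_n^2-e_{n+1}^2=\|\tilde\sigma^n(\cdot,x^{n+1})\|_*^2$. Telescoping, the Cauchy–Schwarz inequality and Doob's inequality give, respectively,
$$\sum_n\beta_n^2\le C,\qquad \beta_n^2\le Ck^n(x^{n+1},x^{n+1}),\qquad \mathbb E\Big[\sup_{j\ge n}\|f-\mu^j\|^2\,\Big|\,\mathcal F_n\Big]\le Ce_n^2. \tag{3}$$

### A.2 The Constraint Posterior

Yarotsky (2013) gives a product estimate for the posterior variance up to factors exponential in $n$. We need one with constant factors.

**Lemma 1.** *Let $l$ be the length-scale of $c$. For any distinct $x^1,\dots,x^n\in\mathbb X$ and any $x\in\mathbb X$,*
$$s^n(x)\asymp\frac{\prod_{i\le n}|x-x^i|}{l^n\sqrt{n!}}. \tag{4}$$
*For $n\ge C$, the function $s^n$ is bounded by $100^{-n}$ and is $100^{-n}$-Lipschitz. Moreover $\|\tau\|\le100^{-n}$ and $\mathbb E\|c-m^n\|^2\le C\,100^{-2n}$.*

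*Proof:* Put $u=(x-\bar x)/l$, where $\bar x$ is the mean of the sampled points. Then $|u|\le 1/l$ and $\sum_iu_i=0$. Up to a constant factor,
$$c=e^{-u^2/2}G(u),\qquad G(u)=\sum_j g_j\frac{u^j}{\sqrt{j!}},$$
with independent standard normal $g_j$. Let $\Pi(u)=\prod_i(u-u_i)$.

Polynomial interpolation of $G$ has error $\Pi(u)G[u_1,\dots,u_n,u]$. This divided difference has variance $\sum_jd_j^2/(n+j)!$, where
$$\sum_jd_j\lambda^j=(1-u\lambda)^{-1}\prod_i(1-u_i\lambda)^{-1}.$$
Suppose $n\ge16/l^2$ and $|\lambda|=2/\sqrt n$. Since $\sum_i u_i=0$, the right side has modulus at most $2e^{4/l^2}$. Cauchy's estimate gives $d_j^2\le C(n/4)^j$, so the variance is at most $C/n!$. For the finitely many smaller $n$ it is bounded. This proves the upper bound in (4).

For the lower bound, $s^n(x)$ is the supremum of $g(x)$ over those $g$ in the unit RKHS ball that vanish at the samples. Up to a constant factor, the squared norm of $e^{-u^2/2}\Pi(u)$ is
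$$\frac1\pi\int_{\mathbb C}|\Pi(\lambda)|^2e^{-|\lambda|^2}\,d\lambda\le\int_0^\infty(t+l^{-2})^ne^{-t}\,dt\le e^{1/l^2}n!.$$
The first inequality is the arithmetic–geometric mean inequality, again using $\sum_i u_i=0$. This proves (4).

Every $g$ in the unit ball satisfies $\sup|g^{(n)}|\le C(\sqrt2/l)^n\sqrt{n!}$. If $g$ vanishes at the samples, Rolle's theorem gives
$$\sup|g^{(j)}|\le\frac{\sup|g^{(n)}|}{(n-j)!}\le100^{-n}\qquad(j\le3,\ n\ge C).$$
The function $\tau$ is one such $g$. The posterior standard deviation of $c^{(j)}(x)$ is the supremum of $g^{(j)}(x)$ over them. The remaining claims follow. ∎

Let $\mathcal C$ be the set of constraints within $\|\cdot\|$-distance $1/100$ of $x\mapsto x-1/4$. Such a constraint has a single root $a\in[0.24,0.26]$, and $F=[0,a]$. Let $G_N$ be the event that
$$\|c-m^n\|\le10^{-n}\ \text{ for all }n\ge N,\qquad |c(x^{i+1})|\ge e^{-N-i}s^i(x^{i+1})\ \text{ for all }i\ge0 .$$
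Call $N$ *admissible* if it exceeds a sufficiently large constant, $z_c\le\sqrt N$, and distinct nodes of $\mathcal Z_c$ are at least $2^{-N}$ apart.

**Lemma 2.** *Let $N$ be admissible. Then $\mathbb P(G_N)\ge1-Ce^{-N}$. If $c\in\mathcal C$, $G_N$ holds and $n\ge N$, then $m^n$ has a single root $\hat a$, and*
$$|\hat a-a|\le2\cdot10^{-n},\qquad s^n(\hat a)\ge\exp(-3^n).$$

*Proof:* Given the first $i$ observations, $c(x^{i+1})$ is normal with standard deviation $s^i(x^{i+1})$. The probability bound follows from the bound on its density, Lemma 1 and Markov's inequality. The location of $\hat a$ is immediate.

Let $A_i=\prod_{j\le i}|a-x^j|$ and $d=|a-x^{i+1}|$. If $d\le A_i/2$, then $|x^{i+1}-x^j|\ge|a-x^j|/2$ for all $j\le i$. In that case $2d\ge|c(x^{i+1})|$ and (4) give
$$d\ge A_i\,e^{-N-C(i+1)^2}.$$
This also holds if $d>A_i/2$. Hence $\log(1/A_{i+1})\le2\log(1/A_i)+N+C(i+1)^2$, and so $\log(1/A_n)\le2^n(N+C)$.

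Finally, $m^n(x^j)=c(x^j)$ implies $|\hat a-x^j|\ge|a-x^j|/2$. Now apply (4). ∎

### A.3 Sampling at the Boundary

Fix $\kappa\in(0,1)$. Call a function $g$ *regular* in round $n$ if
$$\|g\|\le1/\kappa,\qquad g\ge\kappa\ \text{ and }\ g'\ge\kappa\ \text{ on }[0.2,0.3],\qquad g(a)\ge\max_{[0,0.2]}g+1/n .$$
Round $n$ is *quiet* if $n\ge N$, $z_c\beta_n\le1$, and $\mu^n+\zeta\tilde\sigma^n(\cdot,x^{n+1})$ is regular for every $\zeta\in\mathcal Z_y$.

**Lemma 3.** *Let $N$ be admissible, let $c\in\mathcal C$, let $G_N$ hold and let $n\ge N$. If $\mu^n$ is regular, then $|x_r^n-a|\le C10^{-n}$. If round $n$ is quiet, then at least one of the following holds:*

1. $|\tilde\sigma^n(a,x^{n+1})|\ge\tilde\sigma^n(a,a)-C5^{-n}$;
2. $|x^{n+1}-a|\le C(\beta_n^3+5^{-n})$.

*Proof:* Put $s=s^n(\hat a)$ and $t=\sqrt{\log(1/s)}$. By Lemmas 1 and 2,
$$s\le100^{-n},\qquad 2\sqrt n\le t\le2^n,\qquad \Phi(-3t)\le s^4,\qquad\Phi(-t)\ge s^{2/3}.$$
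The optimisation tolerance is at most $s^4$.

*Step 1: feasibility after a simulated observation.* Take any unsampled candidate $x$. Each $m_\xi$ has derivative in $[0.9,1.1]$ and a root $a_\xi$ with $|a_\xi-\hat a|\le2z_cs$. By Taylor's formula and the symmetry of $\mathcal Z_c$, for regular $\mu^n$,
$$a_\xi=\hat a-\frac{\xi\,\tau(\hat a)}{(m^n)'(\hat a)}+O(10^{-n}s),\qquad \frac1{n_c}\sum_\xi\mu^n(a_\xi)=\mu^n(\hat a)+O(10^{-n}s). \tag{5}$$

By (4), $r(x')\asymp s^n(x')|x'-x|/\sqrt n$. On the window $I=\{x':|x'-\hat a|\le4^ns\}$ we have $s^n\asymp s$. Define
$$\rho=s\,(|x-\hat a|+10^{-n})/\sqrt n\ \ge s^2.$$
Then $r\le C\rho$ on $I$. If $|x-\hat a|\ge10^{-n}$, also $r\ge\rho/C$ on $I$. Outside $I$, the Lipschitz bound on $s^n$ gives $r(x')\le C4^{-n}|x'-a_\xi|$. Therefore, for a constant $C_1$,
$$|x'-a_\xi|\ge C_1\rho t\quad\Longrightarrow\quad\big|P_\xi(x')-1_{\{x'\le a_\xi\}}\big|\le s^4. \tag{6}$$

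*Step 2: the peaks.* Suppose $\mu_\zeta$ is regular, and let $p$ be the peak for $(\zeta,\xi)$. By (6), the design $a_\xi-C_1\rho t$ has utility at least $\mu_\zeta(a_\xi)-C\rho t$, and hence so does $p$.

This excludes $p\ge a_\xi+C_1\rho t$ by (6). By regularity it also excludes $p\le0.2$ and $0.2\le p\le a_\xi-C\rho t$. Thus
$$|p-a_\xi|\le C\rho t,\qquad P_\xi(p)\ge1-C\rho t, \tag{7}$$
where the second bound follows from the first and the utility of $p$.

The same argument with $(m^n,s^n,s)$ in place of $(m_\xi,r,\rho)$ gives $|x_r^n-\hat a|\le Cst$ and $\mathrm{PF}^n(x_r^n)\ge1-Cst$. This proves the first assertion of the lemma.

It also gives $-m^n(x^n_r)\ge t\,s^n(x^n_r)$. Since $|\xi|\le t/2$ and $r\le Cs^n/\sqrt n$, we obtain $P_\xi(x_r^n)\ge1-s^4$ for every candidate. Write $V(x)$ for the average of the first terms in (1). The design $\hat a$ is unsampled because $s>0$, so
$$V(x^{n+1})\ge V(\hat a)-Cs^4. \tag{8}$$

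*Step 3: the value of an infeasible peak.* The set $X_d$ is shared by all $\xi$. A peak may therefore be infeasible under another $\xi$, and it then protects against a negative objective value. To account for this, define
$$\Psi(b)=\mathbb E_Z(\mu^n(\hat a)+bZ)_-\quad(b\ge0),\qquad\Psi(b)=0\quad(b<0),$$
where $u_-=\max(-u,0)$. This function is convex and non-decreasing, with $\Psi(0)=0$.

Let $b=|\tilde\sigma^n(\hat a,x)|$, $|x'-\hat a|\le Cst$ and $P\in[1-Cst,1]$. Then
$$\Psi(b-10^{-n})\le P\,\mathbb E_Z(\mu_Z(x'))_-\le\Psi(b+10^{-n}). \tag{9}$$
Indeed, the middle term is $\lambda\Psi(b')$ with $\lambda=1+O(st)$ and $b'=b+O(st)$. By convexity it lies between $\Psi(b')$ and $\Psi(\lambda b')$, and $st\le50^{-n}$.

*Step 4: a lower bound at $x=\hat a$.* Here $\rho t\le5^{-n}s$ and $\tau(\hat a)=s$. We use only the peaks with $\zeta=0$, which satisfy (7).

By (5), the root for the smallest node exceeds every other $a_\xi$ by at least $2^{-n}s/2$. By (6), its peak has feasibility probability at most $s^4$ under each of the other $n_c-1$ nodes. For each of those nodes, the expected maximum is thus at least the expected positive part of its own peak's utility, less $Cs^4$. Using (5), (7) and (9),
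$$V(\hat a)\ge\mu^n(\hat a)-C5^{-n}s+(1-1/n_c)\,\Psi\big(\tilde\sigma^n(\hat a,\hat a)-10^{-n}\big). \tag{10}$$

*Step 5: an upper bound at $x=x^{n+1}$.* We may assume $|x-\hat a|\ge10^{-n}$, since otherwise alternative 2 holds. The round is quiet, so all peaks satisfy (7). They lie within $C(z_cs+\rho t)\le Cst$ of every $a_\xi$.

Let $T=\{\beta_n|Z|\le\kappa/2\}$. On $T$, both $\mu_Z$ and $\mu_Z'$ are at least $\kappa/2$ on $I$. We claim that on $T$ every peak $p$ satisfies
$$\mu_Z(p)P_\xi(p)\le\mu_Z(a_\xi)-\rho t/C .$$
Take a large constant $C_2$. If $p\le a_\xi-\rho t/C_2$, the claim follows from the slope bound. Otherwise $r\ge\rho/C$ gives $1-P_\xi(p)\ge\Phi(-t)\ge s^{2/3}$, and the claim follows because $st=o(s^{2/3})$.

Off $T$ we use
$$\mu_Z(p)P_\xi(p)\le\mu_Z(a_\xi)+C(1+|Z|)(z_cs+\rho t)+(1-P_\xi(p))\,(\mu_Z(a_\xi))_- .$$
Since $r<s^n$ on $I$, the function $\tau$ has constant sign there. One extreme node of $\mathcal Z_c$ therefore maximises $P_\xi$ throughout $I$. For this node, (7) gives $1-P_\xi(p)\le C\rho t$ for all peaks, and the last term is absorbed into the one before it. For the other nodes we bound $1-P_\xi(p)$ by one.

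We have $\mathbb E[(1+|Z|)1_{T^c}]\le C\beta_n^4$ and $z_c\beta_n\le1$. Hence (5) and (9) give
$$V(x)\le\mu^n(\hat a)-\frac{\rho t}C+C\beta_n^3(s+\rho t)+C10^{-n}s+(1-1/n_c)\,\Psi\big(|\tilde\sigma^n(\hat a,x)|+10^{-n}\big). \tag{11}$$

*Step 6: comparison.* If $|\tilde\sigma^n(\hat a,x)|\ge\tilde\sigma^n(\hat a,\hat a)-2\cdot10^{-n}$, then alternative 1 holds, because $\tilde\sigma^n$ is uniformly Lipschitz in both arguments.

Otherwise the $\Psi$ term in (11) is at most that in (10), and (8) yields
$$\rho t\le C\beta_n^3(s+\rho t)+C5^{-n}s.$$
Since $\rho t\ge s|x-\hat a|$, alternative 2 follows when $\beta_n$ is below a small constant. For larger $\beta_n$ it is trivial. ∎

Now let
$$\theta=f(a)-f(0),\qquad\Delta_n=\mathbb E[\theta\mid\mathcal F_n],\qquad w_n=\operatorname{Var}(\theta\mid\mathcal F_n).$$
The next lemma bounds what is learned about $\theta$, however many quiet rounds there are.

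**Lemma 4.** *Let $N$ be admissible, let $c\in\mathcal C$ and let $G_N$ hold. If $L_n$ of the rounds $0,\dots,n-1$ are not quiet, then*
$$\sum_{i\le n}(x^i-a)^2\le C(1+L_n),\qquad w_n\ge\frac1{C(1+L_n)}.$$

*Proof:* Let $v_n=k^n(a,a)$. By (2), $v_n\ge1/(Cn)$. We first show that in a quiet round, with $x=x^{n+1}$,
$$\tilde\sigma^n(a,x)^2\ge(1-\eta_n)\frac{v_n^2}{v_n+\sigma_\epsilon^2},\qquad\eta_n=\min\{1,\ C(\beta_n^2+n5^{-n})\}. \tag{12}$$
This is immediate under alternative 1 of Lemma 3. It is trivial if $\beta_n$ exceeds a small constant.

In the remaining case, note that the posterior standard deviation of $f(x)-f(a)$ is at most $C|x-a|$. By (3) and alternative 2,
$$\beta_n\le C\big(\sqrt{v_n}+\beta_n^3+5^{-n}\big),$$
so $\beta_n\le C\sqrt{v_n}$. Hence $|x-a|\le C\sqrt{v_n}\,(\beta_n^2+n5^{-n})$. Both $k^n(a,x)$ and $k^n(x,x)$ therefore equal $v_n(1+O(\beta_n^2+n5^{-n}))$, which proves (12).

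Since $v_{n+1}=v_n-\tilde\sigma^n(a,x)^2$, each quiet round gives
$$\frac1{v_{n+1}}-\frac1{v_n}\ge\frac{1-\eta_n}{\sigma_\epsilon^2+\eta_nv_n}\ge\frac{1-C\eta_n}{\sigma_\epsilon^2}.$$
The $\eta_n$ have bounded sum by (3), so $\sigma_\epsilon^2/v_n\ge n-L_n-C$.

On the other hand, (2) with $g=k^0(a,\cdot)/k^0(a,a)$ gives $\sigma_\epsilon^2/v_n\le C+\sum_{i\le n}g(x^i)^2$. Therefore
$$\sum_{i\le n}\big(1-g(x^i)^2\big)\le L_n+C.$$
The first claim follows because $1-g(x)^2\ge(x-a)^2/C$. The second follows from (2) with the test function $(x-a)g(x)$. ∎

### A.4 Proof of Theorem 1

By reflection we may assume $x^1\ge1/2$. Then $g=k^0(\cdot,x^1)$ is positive and has positive derivative on $[0,0.3]$.

Let $n_0$ be the size of the initial design. The mean $\mu^{n_0}$ is a non-degenerate Gaussian element of the span of the $k^0(\cdot,x^i)$, $i\le n_0$, and it is independent of $c$. For any $R$, the event that $c\in\mathcal C$ and $\|\mu^{n_0}-Rg\|\le1$ therefore has positive probability. By (3) there is $C_0$, independent of $R$, such that
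$$E=\Big\{c\in\mathcal C,\ \ \sup_{n\ge n_0}\|\mu^n-Rg\|\le C_0\Big\}$$
has positive probability.

Choose $R$ large in terms of $z$, and then $\kappa$ small, so that on $E$ all the functions $\mu_\zeta$, $\zeta\in\mathcal Z_y$, are regular in all rounds $n\ge n_0$. Choose an admissible $N$ with $\mathbb P(E\cap G_N)>0$.

On this event, (3) shows that only finitely many rounds are not quiet. Lemmas 3 and 4 give $x_r^n\to a$, $x^n\to a$ and $w_\infty>0$. The proof of Lemma 4 also gives $v_n\to0$, so $f(a)=\mu^\infty(a)>0$ almost surely. Consequently $\liminf_n OC(x_r^n)\ge-\theta$.

The event $E\cap G_N$ belongs to $\mathcal F_\infty$. Given $\mathcal F_\infty$, the variable $\theta$ is normal with variance $w_\infty>0$, so $\theta\le-D$ has positive conditional probability. ∎

### A.5 Comparison with a Known Feasible Set

An *option* is a point of $F$ or, if $F\ne\mathbb X$, an extra symbol $\partial$ representing an infeasible design. We extend all functions by zero at $\partial$, so that $h(g)$ is the maximum of $g$ over the options. Define
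$$\mathrm{KG}^n(x)=\mathbb E_Z\,h(\mu_Z)-h(\mu^n)\ge0 .$$
The gains at the sampled points telescope in expectation, so
$$\mathbb E\sum_n\mathrm{KG}^n(x^{n+1})\le\mathbb E\sup|f|\le C. \tag{13}$$

**Lemma 5.** *Put $\varepsilon_n=C(1+\|\mu^n\|)2^{-n}$. Almost surely, the following hold for all large $n$. They hold for all $n\ge N$ if $N$ is admissible, $c\in\mathcal C$ and $G_N$ holds.*

1. $|\mu^n(x_r^n)\mathrm{PF}^n(x_r^n)-h(\mu^n)|\le\varepsilon_n$.
2. *Let $\hat x$ be an option maximising $\mu^n$, let $x'$ be any option, and let $\zeta\ge1$ be a node of $\mathcal Z_y$. For every $x\in\mathbb X$,*
$$\mathrm{KG}^n(x^{n+1})\ge\Phi(-\zeta)\Big[\zeta\,\big|\tilde\sigma^n(x',x)-\tilde\sigma^n(\hat x,x)\big|-\big(\mu^n(\hat x)-\mu^n(x')\big)\Big]-\varepsilon_n .$$

*Proof:* Almost surely some $G_N$ holds. By Bulinskaya's lemma, $c$ also has only finitely many roots, all simple and interior.

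For the stated $n$, Lemma 1 then shows that $\mathrm{PF}^n$ and every $P_\xi$ are within $5^{-n}$ of $1_F$ at all points at distance at least $5^{-n}$ from the roots. If $P$ is any of these functions, it follows that
$$|\sup gP-h(g)|\le C\|g\|5^{-n}\quad\text{for every }g. \tag{14}$$
This proves part 1.

Next we show that the subtracted terms in (1) equal $h(\mu^n)+O(\varepsilon_n)$. This is clear if $x_r^n$ is at distance at least $5^{-n}$ from the roots.

Otherwise put $P=\mathrm{PF}^n(x_r^n)$. We have $h(\mu^n)\ge\max\{0,\mu^n(x_r^n)-\|\mu^n\|5^{-n}\}$, so (14) gives
$$|\mu^n(x_r^n)|\min(P,1-P)\le C(1+\|\mu^n\|)5^{-n}.$$
The function $\xi\mapsto P_\xi(x_r^n)$ is monotone and has Gaussian average $P$. Hence
$$|P_\xi(x_r^n)-P|\le\frac{\min(P,1-P)}{\Phi(-|\xi|)}\le2^n\min(P,1-P),$$
and the claim follows. Together with (14), it gives $H^n\le\mathrm{KG}^n+O(\varepsilon_n)$.

For a lower bound on $H^n(x)$, fix $\xi$. Use the peak for $\zeta$ when $Z\ge\zeta$, the peak for $-\zeta$ when $Z\le-\zeta$, and the peak for $0$ otherwise. Utilities are affine in $Z$. Up to the optimisation tolerance, the advantage of an outer peak over the central one therefore does not decrease beyond its own node. Thus
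$$H^n(x)\ge\Phi(-\zeta)\big[h(\mu_\zeta)+h(\mu_{-\zeta})-2h(\mu^n)\big]-O(\varepsilon_n).$$
Bound one of $h(\mu_{\pm\zeta})$ below by the value at $x'$ and the other by the value at $\hat x$. Since $x^{n+1}$ maximises $H^n$ up to the tolerance, part 2 follows for unsampled $x$. It extends to all $x$ by continuity. ∎

### A.6 Proof of Theorem 2

We show that, with probability of order $1/z$, the designs $0$ and $a$ are nearly tied and the algorithm stops comparing them while the wrong one is ahead.

Throughout, $z$ is large and $o(1)$ refers to $z\to\infty$. Put
$$\delta=1/z,\qquad N_0=\lceil z^2\rceil,\qquad\omega=\log\log z,\qquad\kappa=1/10 .$$
We have $z_c\le z$, and the nodes of $\mathcal Z_c$ are at least $\Phi(-z)\ge2^{-N_0}$ apart. Hence $N_0$ is admissible, and we apply the lemmas with $N_0$.

We begin with a consequence of Lemma 5. Suppose that $f(\hat x)-f(x')$ has posterior mean $\Delta\ge0$ and variance $v>0$. Its covariance with one of $f(\hat x)$ and $f(x')$ has modulus at least $v/2$. So for some $x$ and a constant $\alpha_0>0$,
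$$|\tilde\sigma^n(x',x)-\tilde\sigma^n(\hat x,x)|\ge\alpha_0v.$$

Consecutive nodes of $\mathcal Z_y$ are at most one apart, because $\Phi(-u-1)<\Phi(-u)/2$ for $u\ge0$. If $u=\Delta/(\alpha_0v)\le z-2$, we may therefore take a node $\zeta\in[1+u,2+u]$ in Lemma 5. Since $\Phi(-2-u)\ge e^{-u^2}/C$,
$$\mathrm{KG}^n(x^{n+1})\ge v\,e^{-u^2}/C-\varepsilon_n. \tag{15}$$
Put $\alpha_1=\alpha_0/4$.

Let $f_a(x)=1+(x-a/2)^2$. Any $g$ with $\|g-f_a\|\le1/100$ is positive and convex, so $h(g)=\max\{g(0),g(a)\}$. Such a $g$ is regular in round $n\ge N_0$ if $g(a)-g(0)\ge1/n$.

Call round $n$ *large* if $\beta_n>1/(400z)$. By (3) there are at most $Cz^2$ large rounds. Let $N=\lceil C_3z^2\rceil$, with $C_3$ fixed in Step 3.

*Step 1: conditioning on a near tie.* For a constant $R\ge\max(4,\alpha_1)$, let $\tilde{\mathbb P}$ be the law conditioned on $c\in\mathcal C$ and $\theta\in[R\delta,2R\delta]$. Uniformly in $c\in\mathcal C$, the condition on $\theta$ has probability $\asymp R\delta$. In particular $\tilde{\mathbb P}(G_{N_0})=1-o(1)$.

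Given $c$, the residual $f^\perp=f-\theta\operatorname{Cov}(f,\theta\mid c)/w_0$ is independent of $\theta$. The map $f\mapsto f^\perp$ is continuous and fixes $f_a$. Full support of the prior therefore gives a constant $p_0>0$, independent of $R$, such that for large $z$
$$\tilde{\mathbb P}\big(\|f-f_a\|\le10^{-3}\big)\ge p_0. \tag{16}$$

The increments of $\Delta_n$ are conditionally centred normal, with predictable variances $w_n-w_{n+1}$. Given $\mathcal F_\infty$, the remainder $\theta-\Delta_\infty$ is $N(0,w_\infty)$. Joining these values by independent Brownian bridges gives, conditionally on $c$, a standard Brownian motion $W$ with
$$W(w_0-w_n)=\Delta_n,\qquad W(w_0)=\theta .$$
Reversing time, there is a Brownian motion $B$, independent of $\theta$, such that
$$\Delta_n-\theta=B(w_n)-\frac{w_n}{w_0}\big(\theta+B(w_0)\big).$$

By (2), $w_n\ge1/(CN)$ for $n\le N$. A union bound over the $O(\log z)$ dyadic scales of $w$ shows that, with $\tilde{\mathbb P}$-probability $1-o(1)$,
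$$|\Delta_n-\theta|\le\omega\sqrt{w_n}\qquad(n\le N). \tag{17}$$

For $A,A'>0$, a Brownian motion crosses the line $w\mapsto A+A'w$ with probability $e^{-2AA'}$. Hence, with $\tilde{\mathbb P}$-probability at least $1-2e^{-R\alpha_1/40}-o(1)$,
$$|\Delta_n-\theta|\le R\delta/4+\alpha_1zw_n/10\qquad\text{for all }n. \tag{18}$$
Fix $R$ so that $2e^{-R\alpha_1/40}\le p_0/4$.

*Step 2: the shape of $f$ is learned.* Let $\bar\mu^j=\mathbb E[f\mid\mathcal F_j,\theta]$. Gaussian conditioning gives
$$\|\bar\mu^j-\mu^j\|_*\le e_j\,|\theta-\Delta_j|/\sqrt{w_j}.$$
The Doob bound in (3) also holds for $\bar\mu^j$, conditionally on $(\mathcal F_n,\theta)$, and therefore under $\tilde{\mathbb P}$. Using (17), with $\tilde{\mathbb P}$-probability $1-o(1)$,
$$\|f-\mu^j\|\le C\omega e_n\qquad(n\in\{0,2N_0\},\ n\le j\le N). \tag{19}$$
Since $\mu^0=0$, this implies $\|\mu^j\|\le C\omega$ for $j\le N$.

Let $\eta=(\log z)^{-1/4}$, and suppose that $\max_Fk^{2N_0}(x,x)\ge\eta$. Since $\partial$ is an option, in every round $N_0\le n<2N_0$ some option $x'$ has $v\ge\eta/4$. The corresponding $u$ is at most $C\omega/\eta=o(\sqrt{\log z})$. By (15), each of these rounds has gain at least $z^{-1/2}$, so their total is at least $z^{3/2}$.

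By (13), the total gain has $\tilde{\mathbb P}$-expectation $O(z)$. Therefore $\max_Fk^{2N_0}(x,x)<\eta$ with $\tilde{\mathbb P}$-probability $1-o(1)$.

In that case, every function in the unit ball of the posterior RKHS is at most $\sqrt\eta$ in modulus on $[0,0.2]$. These functions are entire and uniformly bounded on compact subsets of $\mathbb C$. The two-constants theorem and Cauchy's estimates give $e_{2N_0}\le C\eta^{1/C}$.

Since $\omega\eta^{1/C}\to0$, on the event in (16) we obtain from (19)
$$\|\mu^n-f_a\|\le2\cdot10^{-3}\qquad(2N_0\le n\le N). \tag{20}$$

*Step 3: the gap is learned to accuracy $O(\delta)$.* Work on the intersection of the events above, which has $\tilde{\mathbb P}$-probability at least $p_0/2$. Put $b_n=\sqrt{w_n-w_{n+1}}$. Consider a round $2N_0\le n<N$ that is not large and satisfies
$$w_n\ge\delta^2,\qquad|\Delta_n|\le\alpha_1zw_n. \tag{21}$$
For $|Z|\le2z$ we have $\|\mu_Z-f_a\|\le1/100$, so only the options $0$ and $a$ compete. Hence
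$$\mathrm{KG}^n(x^{n+1})\le\mathbb E(b_nZ-|\Delta_n|)_++Ce^{-z^2}\le b_ne^{-\Delta_n^2/(2b_n^2)}+Ce^{-z^2}.$$

Compare this with (15), taking $v=w_n$ and $u=|\Delta_n|/(\alpha_0w_n)\le z/4$. Both error terms are $o(w_ne^{-u^2})$. If $b_n\le\lambda\alpha_0w_n$ with $\lambda\le1/2$, the main term of the upper bound is at most $\lambda\alpha_0w_ne^{-u^2}$. For a small constant $\lambda$ this contradicts (15).

So $b_n\ge w_n/C$, and $1/w_n$ increases by at least a constant. There can be at most $Cz^2$ such rounds.

Choose $C_3$ so large that (21) must fail in some round before $N$. By (18) and $\theta\le2R\delta$, either kind of failure implies $\alpha_1zw_n\le\frac52R\delta$. This bound persists at time $N$, and (18) then gives $|\Delta_N-\theta|\le R\delta/2$.

Returning to the unconditioned law, the $\mathcal F_N$-measurable event
$$S=\big\{c\in\mathcal C,\ \ \|\mu^N-f_a\|\le2\cdot10^{-3},\ \ e_N\le C\eta^{1/C},\ \ 2\delta\le\Delta_N\le3R\delta,\ \ w_N\le C\delta^2\big\}$$
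has probability at least $\delta/C$.

*Step 4: the comparison stops.* Work on $S\cap G_{N_0}$, and suppose that
$$\|\mu^j-f_a\|\le1/200,\qquad\Delta_j\ge\delta\qquad\text{for all }N\le j<n. \tag{22}$$
Each such round $j$ is quiet unless it is large or $b_j>\delta/(2z)$. Since $\sum_{j\ge N}b_j^2\le w_N$, the second exception occurs at most $4z^4w_N\le Cz^2$ times. Thus $L_n\le Cz^2$, and Lemma 4 gives
$$w_n\ge2\alpha_2\delta^2 \tag{23}$$
for a constant $\alpha_2>0$. By (2) we may also assume that $w_N\ge2\alpha_2\delta^2$ throughout $S$.

Given $\mathcal F_N$, the remainder of $W$ is a Brownian motion started at $\Delta_N$ and run for time $w_N$. Consider the event that it stays above $\delta$ until time $\alpha_2\delta^2$ before the end, and then finishes below $-\delta$. By Brownian scaling, its conditional probability on $S$ is bounded below by a positive constant.

By (3), with conditional probability $1-o(1)$, the function $f$ and all $\mu^j$ with $j\ge N$ lie within $1/200$ of $f_a$. Also $\mathbb P(G_{N_0}^c)=o(\delta)$. These two events, $S$ and $G_{N_0}$ therefore occur together with probability at least $\delta/C$.

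On their intersection, (22) holds for every $n$ by induction: it implies (23), and the Brownian event then gives $\Delta_n\ge\delta$. Hence $\mu^n$ is regular for all $n\ge N$, and $x_r^n\to a$ by Lemma 3. But $f(0)\ge f(a)+\delta$ and $f(a)>0$, so $\liminf_nOC(x_r^n)\ge\delta$.

This proves the probability bound. The bound on $OC_\infty$ follows from Fatou's lemma and $z^2\le2\log n_y$. ∎

### A.7 Proof of Theorem 3

Let $\hat x$ be an $\mathcal F_\infty$-measurable option maximising $\mu^\infty$. By Lemma 5(1), (3) and dominated convergence,
$$\mathbb E\,OC(x_r^n)=\mathbb E\big[h(f)-\mu^n(x_r^n)\mathrm{PF}^n(x_r^n)\big]\longrightarrow\mathbb E[h(f)-h(\mu^\infty)]=\mathbb E[h(f)-f(\hat x)].$$
So $OC_\infty$ exists. It remains to bound it for large $z$ and small $\gamma$. Constants may now depend on $\gamma$.

By (13), $\mathrm{KG}^n(x^{n+1})\to0$ almost surely. The proof of Lemma 5 then shows that in the limit $h(\mu_z)+h(\mu_{-z})\le2h(\mu^\infty)$ for every candidate $x$. This uses only the nodes $0$ and $\pm z$. Hence, for every option $x'$,
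$$z\,\sup_x\big|\operatorname{Cov}\big(f(x')-f(\hat x),f(x)\mid\mathcal F_\infty\big)\big|\le C\big(\mu^\infty(\hat x)-\mu^\infty(x')\big). \tag{24}$$

Let $\varphi\in\mathcal H$ be a multiple of $k^0(\cdot,2)$ with $\varphi\ge1$ and $\varphi'\ge1$ on $\mathbb X$. Recall that $\varphi(\partial)=0$. For $x'\ne\hat x$, define
$$D_{x'}g=\frac{g(x')-g(\hat x)}{|\varphi(x')-\varphi(\hat x)|}.$$
Given $\mathcal F_\infty$, the variable $D_{x'}f$ is normal with some mean $-\Delta\le0$ and variance $v$.

The function $g=\operatorname{Cov}(D_{x'}f,f(\cdot)\mid\mathcal F_\infty)$ has each derivative bounded by a constant, and $\sup|g|\le C\Delta/z$ by (24). The Landau–Kolmogorov interpolation inequality gives
$$v=D_{x'}g\le\max(\sup|g|,\sup|g'|)\le C(\Delta/z)^{1-\gamma}.$$
Put $\lambda=z^{-1+3\gamma}$. Then $(\lambda+\Delta)^2\ge\lambda^{1+\gamma}\Delta^{1-\gamma}\ge vz^\gamma/C$, so
$$\mathbb P(D_{x'}f\ge\lambda\mid\mathcal F_\infty)\le\exp(-z^\gamma/C).$$

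The map $x'\mapsto D_{x'}f$ is $C\|f\|$-Lipschitz on each side of $\hat x$, and on all of $F$ if $\hat x=\partial$. Take a union bound over $z^{-2}$-nets of these sets and over $\partial$, and use the Gaussian tail bound for $\{\|f\|>\sqrt z\}$. Outside an event of probability $O(z^{-10})$,
$$f(x')-f(\hat x)<2\lambda\,|\varphi(x')-\varphi(\hat x)|\qquad\text{for all options }x'\ne\hat x. \tag{25}$$

We finish with a monotone comparison in the manner of Topkis (1978). Using a fixed measurable selection rule, let $x_\pm$ maximise $f\pm2\lambda\varphi$ over the options, and let $x^*$ maximise $f$. Optimality gives
$$\varphi(x_-)\le\varphi(x^*)\le\varphi(x_+).$$
Under (25) the same inequalities hold for $\hat x$. For example, $\varphi(\hat x)>\varphi(x_+)$ would imply $f(x_+)-f(\hat x)\ge2\lambda(\varphi(\hat x)-\varphi(x_+))$, contrary to (25). Applying (25) to $x^*$ now gives
$$h(f)-f(\hat x)\le2\lambda\big(\varphi(x_+)-\varphi(x_-)\big).$$

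By the Cameron–Martin formula, the laws of $f\pm2\lambda\varphi$ are within total variation distance $C\lambda$. Since $c$ is independent of $f$, it follows that $\mathbb E[\varphi(x_+)-\varphi(x_-)]\le C\lambda$. The exceptional event contributes $O(z^{-5})$ by the Cauchy–Schwarz inequality. Hence
$$OC_\infty\le C\lambda^2=Cz^{-2+6\gamma},$$
and replacing $\gamma$ by $\gamma/6$ completes the proof. ∎
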